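\documentclass[10pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sd}{S^{d-1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title[Gaussian Depth Separation by Conditioning]{Gaussian Depth Separation by Conditioning on One Coordinate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give short proofs of two theorems of Bortolotto, Ganacim, and Oliveira: a lower bound on the number of ridge functions needed to approximate a radial function under Gaussian measure, and a separation between ReLU networks of depths 2 and 3. Both lower bounds come from integrating out all coordinates but one. For a general radial function, the effect of this operation can be read off the leading term of a polynomial, and no formula for Hermite polynomials is needed. For the separating function $\sin(4\pi\sqrt d\,|x|^2)$, it is a single Gaussian integral. That integral also improves the factor $2^{d/4}$ in the width bound to $2^{\Omega(d\log d)}$, and it covers every $d\ge2$.
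\end{abstract}
\maketitle

\section{Introduction}

One hidden layer is enough for a neural network to approximate any continuous function on a compact set~\cite{Cybenko,Leshno}, but that layer may have to be very wide. Depth separation theorems identify functions for which a second hidden layer brings the width down from exponential to polynomial in the dimension.

Eldan and Shamir~\cite{ES} proved such a theorem by Fourier analysis, for a heavy-tailed radial distribution. Daniely~\cite{Daniely} then used spherical harmonics to treat a product of two spheres, with a bound on the weights. Venturi, Jelassi, Ozuch, and Bruna~\cite{VJOB} extended the Fourier method to certain product distributions.

Bortolotto, Ganacim, and Oliveira~\cite{BGO} carried Daniely's strategy over to the standard Gaussian measure. Their argument has two stages. They first expand a ridge function in multivariate Hermite polynomials and average it over the orthogonal group, which gives a lower bound for any radial target with mass in high degrees. They then show that a rapidly oscillating sine has such mass, using a local estimate for the $\chi^2$ density and a count of sign changes.

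More recently, Zhu and Ren~\cite{ZR} obtained separations with unrestricted weights for compactly supported product distributions. They also report that the research note~\cite{Note} removes the norm restriction of~\cite{BGO} for radial targets. We have not had access to that note, so we cannot rule out an overlap with it. We do not treat unrestricted weights here.

\medskip

In this paper we replace each stage of~\cite{BGO} by a short computation of a conditional expectation. The two computations are independent, so the separation no longer relies on polynomial approximation at all.

Our notation is as follows. Let $\gamma^d$ be the standard Gaussian measure on $\R^d$, let $\gamma=\gamma^1$, and let $X\sim\gamma^d$. We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the inner product and norm of $L^2(\gamma^d)$, and $v\cdot x$ and $|x|$ for the Euclidean ones. With $\sigma(t)=\max(t,0)$, networks of depth 2 and depth 3 have the respective forms
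\[
  \sum_{j=1}^{w}a_j\,\sigma(\mathbf w_j\cdot x+b_j),
  \qquad
  \sum_{i=1}^{w_2}u_i\,\sigma\Bigl(\sum_{j=1}^{w_1}a_{ij}\,
  \sigma(\mathbf w_j\cdot x+b_j)+c_i\Bigr).
\]
Their widths are $w$ and $\max\{w_1,w_2\}$. A bound on the parameters applies to every $|\mathbf w_j|$ and to the absolute value of every scalar parameter. The lower bounds hold for all sums of ridge functions
\begin{equation}\label{eq:S}
  S(x)=\sum_{j=1}^r g_j(v_j\cdot x),
  \qquad v_j\in\Sd,\quad \norm{g_j}_{L^2(\gamma)}\le M,
\end{equation}
where $M>0$.

Let $P_n$ be the projection onto the span of the Hermite polynomials of total degree $n$. Equivalently, $P_0+\dots+P_n$ is the orthogonal projection onto the polynomials of degree at most $n$, and this is the only description we use. Since polynomials are dense in $L^2(\gamma^d)$, every $F$ is the orthogonal sum of the $P_nF$. We put $P_{\ge n_0}=\sum_{n\ge n_0}P_n$. For even $n$ and $V$ uniform on $\Sd$, let
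\begin{equation}\label{eq:K}
  K_n:=\E[V_1^n]=\prod_{i=0}^{n/2-1}\frac{2i+1}{d+2i}.
\end{equation}

The first result is Theorem~1.1 of~\cite{BGO}, with the same constants.

\begin{theorem}\label{thm:ridge}
Suppose that $F\in L^2(\gamma^d)$ is radial and $n_0\ge0$ is even, and write $A=\norm{P_{\ge n_0}F}$. Every sum~\eqref{eq:S} with $\norm{F-S}^2\le A^2/2$ satisfies
\[
  r\ge\frac{A}{4M\sqrt{K_{n_0}}}.
\]
\end{theorem}

As in~\cite[Corollary~1.2]{BGO}, the hypothesis can be checked in one variable.

\begin{corollary}\label{cor:poly}
Let $F(x)=\phi(|x|^2/d)$ belong to $L^2(\gamma^d)$, let $n_0\ge2$ be even, and let $a>0$. Assume that $\E[(\phi-q)^2(|X|^2/d)]\ge a^2$ for every polynomial $q$ of degree less than $n_0/2$. Then every sum~\eqref{eq:S} with $\norm{F-S}^2\le a^2/2$ satisfies $r\ge a/(4M\sqrt{K_{n_0}})$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:radial} below, $F-P_{\ge n_0}F=q(|x|^2/d)$ for one such $q$. Hence $A\ge a$, and Theorem~\ref{thm:ridge} applies.
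\end{proof}

The idea behind Theorem~\ref{thm:ridge} is that a radial function $G$ sees a ridge function only through $\E[G(X)\mid X_1]$. Up to terms of lower degree, this conditioning turns $|x|^n$ into $x_1^n$. When integrated against a radial function, $x_1^n$ can in turn be replaced by $K_n|x|^n$. So conditioning multiplies the squared norm of $P_nF$ by exactly $K_n$.

Reading eigenvalues off leading coefficients is a familiar device for Markov operators that preserve degree. We borrow it from that setting; see Diaconis, Khare, and Saloff-Coste~\cite{DKS}. The resulting identity is also known in other forms. Its adjoint is computed in~\cite[Proposition~4.1]{BGO}, and the numbers $\sqrt{K_n}$ are the canonical correlations of the gamma variables $X_1^2$ and $|X|^2$, which are classically found with Laguerre polynomials (see~\cite{Eagleson} and~\cite[Example~3.2]{Johnson}). Our contribution is the short route to the theorems.

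The second result is the depth separation.

\begin{theorem}\label{thm:sep}
Let $d\ge2$, $\lambda\ge1$, and $F(x)=\sin(\lambda|x|^2)$.
\begin{enumerate}
\item[\textup{(i)}] Every sum~\eqref{eq:S} with $\norm{F-S}^2\le1/8$ satisfies
\[
  r\ge\frac{(1+4\lambda^2)^{(d-1)/4}}{8M}\ge\frac{2^{d/4}}{8M}.
\]
\item[\textup{(ii)}] Given $0<\epsilon\le1$, some depth-3 ReLU network $\mathcal N$ of width
\[
  O\bigl(\lambda d^{3/2}(d+\log(1/\epsilon))/\sqrt\epsilon\,\bigr),
\]
with parameters $O(\lambda+d+\log(1/\epsilon))$, satisfies $\norm{F-\mathcal N}\le\epsilon$.
\end{enumerate}
All implied constants are absolute.
\end{theorem}

The case $\lambda=4\pi\sqrt d$ contains Theorem~1.3 of~\cite{BGO}. Part~(i) gives its lower bound with the explicit constants $c=1/2$ and $d_0=2$, and without assuming that $d$ is even. Part~(ii) gives the same parameter bound, and in the width the factor $d^{5/2}/\epsilon$ becomes $d^2/\sqrt\epsilon$.

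Part~(i) rests on the fact that $e^{i\lambda|x|^2}$ is both radial and a product over the coordinates. Because it is radial, we may assume that a given ridge function depends on $x_1$. Because it is a product, each of the other $d-1$ coordinates then contributes a factor of modulus $(1+4\lambda^2)^{-1/4}$ to the correlation. Product structure is also exploited, for other targets and measures, in~\cite{VJOB,ZR}. Part~(ii) is the usual construction of~\cite{ES,Daniely,BGO}, which we shorten by using one interpolation grid for both layers.

The two parts yield the following form of~\cite[Corollary~1.4]{BGO}, in which both depths have the same parameter bound.

\begin{corollary}\label{cor:matched}
There is an absolute constant $C$ with the following property. Let $d\ge2$, $0<\epsilon\le1/3$, and $B=C(d+\log(1/\epsilon))$. To approximate $\sin(4\pi\sqrt d\,|x|^2)$ within $\epsilon$ in $L^2(\gamma^d)$ using parameters bounded by $B$,
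\begin{enumerate}
\item[\textup{(i)}] depth 2 requires width at least $(1+64\pi^2d)^{(d-1)/4}/(12B^2)$;
\item[\textup{(ii)}] depth 3 requires width at most $O(d^2B/\sqrt\epsilon)$.
\end{enumerate}
\end{corollary}

\begin{proof}
A unit $a\,\sigma(\mathbf w\cdot x+b)$ is a ridge function of norm at most $|a|(|\mathbf w|^2+b^2)^{1/2}$. Apply Theorem~\ref{thm:sep} with $M=\sqrt2\,B^2$.
\end{proof}

Section~\ref{sec:conditioning} reduces both lower bounds to a conditional expectation. Section~\ref{sec:ridge} proves Theorem~\ref{thm:ridge}. Section~\ref{sec:separation} proves Theorem~\ref{thm:sep} and does not use Section~\ref{sec:ridge}.

\section{Conditioning and Rotational Symmetry}
\label{sec:conditioning}

We use two elementary facts about the Gaussian vector $X$. The first is that $X=|X|V$, with $V$ uniform on $\Sd$ and independent of $|X|$. The second is the Gaussian integral
\begin{equation}\label{eq:gauss}
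  \E\bigl[e^{zX_1^2}\bigr]=(1-2z)^{-1/2},
  \qquad z\in\mathbb C,\quad \operatorname{Re}z<\tfrac12.
\end{equation}
They account for the product in~\eqref{eq:K}: the first gives $K_n=\E[X_1^n]/\E[|X|^n]$, and these two moments are the derivatives of order $n/2$ of $(1-2z)^{-1/2}$ and $(1-2z)^{-d/2}$ at zero.

For $f\in L^2(\gamma^d)$, define
\[
  Qf(x)=\E[f(x_1,X_2,\dots,X_d)].
\]
This is conditional expectation given the first coordinate, so $Q$ is the orthogonal projection onto the functions of $x_1$. The next lemma is the standard correlation argument, as used in~\cite{Daniely,BGO}, written in terms of $Q$.

\begin{lemma}\label{lem:test}
Let $F,G\in L^2(\gamma^d)$, with $G$ radial and $\ip{F}{G}=\norm{G}^2$. Every sum~\eqref{eq:S} satisfies
\[
  \norm{F-S}^2\ge\norm{G}^2-2rM\norm{QG}.
\]
\end{lemma}

\begin{proof}
Both $G$ and $\gamma^d$ are invariant under orthogonal maps, so for each $j$,
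\[
  \E[G(X)g_j(v_j\cdot X)]=\E[G(X)g_j(X_1)]=\E[QG(X)\,g_j(X_1)]\le M\norm{QG}.
\]
Thus $\ip{G}{S}\le rM\norm{QG}$. Expanding $\norm{F-S-G}^2\ge0$ gives
\[
  \norm{F-S}^2\ge2\ip{G}{F-S}-\norm{G}^2=\norm{G}^2-2\ip{G}{S}.\qedhere
\]
\end{proof}

\section{Leading Terms and the Ridge Lower Bound}
\label{sec:ridge}

In this section $F\in L^2(\gamma^d)$ is radial and $f_n=P_nF$. Thus $f_n$ is a polynomial of degree at most $n$, orthogonal to all polynomials of degree less than $n$. We first determine its form.

\begin{lemma}\label{lem:radial}
Each $f_n$ is a polynomial in $|x|^2$, and $f_n=0$ when $n$ is odd.
\end{lemma}

\begin{proof}
The sum $f_0+\dots+f_n$ is the unique polynomial of degree at most $n$ nearest to $F$. Orthogonal changes of variables preserve $F$, the measure, and degrees, so this sum is radial. Taking differences, $f_n$ is radial. Hence $f_n(x)=f_n(|x|e_1)$, where $t\mapsto f_n(te_1)$ is an even polynomial. If $n$ is odd, $f_n$ therefore has degree less than $n$ and is orthogonal to itself.
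\end{proof}

We can now compute the effect of conditioning.

\begin{proposition}\label{prop:leading}
The functions $Qf_n$ are pairwise orthogonal, and $\norm{Qf_n}^2=K_n\norm{f_n}^2$ for even $n$.
\end{proposition}

\begin{proof}
The operator $Q$ fixes the powers of $x_1$ and lowers the degree of every other monomial. For $m<n$, it follows that $Qf_m$ has degree less than $n$, so $\ip{Qf_n}{Qf_m}=\ip{f_n}{Qf_m}=0$.

Let $n$ be even. By Lemma~\ref{lem:radial}, there is $a\in\R$ such that $f_n-a|x|^n$ has degree less than $n$. Then $Qf_n-ax_1^n$ also has degree less than $n$. Both differences are orthogonal to $f_n$, and so
\[
  \norm{Qf_n}^2=\ip{f_n}{Qf_n}=\ip{f_n}{ax_1^n}
  =K_n\ip{f_n}{a|x|^n}=K_n\norm{f_n}^2.
\]
The third equality holds because $X_1^n=|X|^nV_1^n$, and $V$ is independent of $f_n(X)|X|^n$, which is a function of $|X|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ridge}]
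We may assume $A>0$. The function $G=P_{\ge n_0}F$ is radial by Lemma~\ref{lem:radial}, and $\ip{F}{G}=\norm{G}^2=A^2$. Since $|V_1|\le1$, we have $K_n\le K_{n_0}$ for even $n\ge n_0$. Proposition~\ref{prop:leading} gives
\[
  \norm{QG}^2=\sum_{n\ge n_0,\ n\text{ even}}K_n\norm{f_n}^2\le K_{n_0}A^2.
\]
By Lemma~\ref{lem:test}, $A^2/2\ge A^2-2rM\sqrt{K_{n_0}}\,A$, which is the stated bound.
\end{proof}

\section{Depth Separation}
\label{sec:separation}

For $F(x)=\sin(\lambda|x|^2)$ the function $QF$ is explicit, and we can take $G=F$ in Lemma~\ref{lem:test}.

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
\textup{(i)} By independence of the coordinates and~\eqref{eq:gauss},
\[
  QF(x)=\operatorname{Im}\Bigl(e^{i\lambda x_1^2}(1-2i\lambda)^{-(d-1)/2}\Bigr),
  \qquad\text{so}\qquad
  \norm{QF}\le(1+4\lambda^2)^{-(d-1)/4}.
\]
In the same way, since $d\ge2$ and $\lambda\ge1$,
\[
  \norm{F}^2=\tfrac12-\tfrac12\E\bigl[\cos(2\lambda|X|^2)\bigr]
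  \ge\tfrac12-\tfrac12(1+16\lambda^2)^{-d/4}\ge\tfrac38.
\]
Lemma~\ref{lem:test} now gives $\frac18\ge\frac38-2rM(1+4\lambda^2)^{-(d-1)/4}$, which is the first inequality. The second follows from $5^{d-1}\ge2^d$.

\medskip
\textup{(ii)} Set
\[
  h=\frac{\sqrt{\epsilon/d}}{\lambda}\le1,
  \qquad
  N=\left\lceil\frac{2d+8\log(4/\epsilon)}{h}\right\rceil,
  \qquad
  T=Nh,
\]
so that $1\le T=O(d+\log(1/\epsilon))$. For $\phi\in C^2[0,T]$ with $\phi(0)=0$, the function
\[
  I\phi(t)=\sum_{k=0}^{N-1}\frac{\phi(kh+h)-\phi(kh)}{h}
  \bigl(\sigma(t-kh)-\sigma(t-kh-h)\bigr)
\]
interpolates $\phi$ linearly between the nodes $0,h,\dots,T$. It is zero for $t\le0$ and constant for $t\ge T$. Its slopes are bounded by $\sup|\phi'|$, and on $[0,T]$ it obeys the usual interpolation bound $|I\phi-\phi|\le h^2\sup|\phi''|/8$.

Let $p$ and $s$ be the interpolants of $t^2$ and $\sin(\lambda t)$, and define
\[
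  \mathcal N(x)=s\Bigl(\sum_{j=1}^d\bigl(p(x_j)+p(-x_j)\bigr)\Bigr)
  =s\Bigl(\sum_{j=1}^d p(|x_j|)\Bigr).
\]
This is a depth-3 network with hidden layers of sizes $4dN$ and $2N$. Its weight vectors are $\pm e_j$, its biases are bounded by $T$, its middle weights by $2T$, and its output weights by $\lambda$. As $4dN=4\lambda d^{3/2}T/\sqrt\epsilon$, the width and the parameters are as claimed.

If $|x|^2\le T$, then every $|x_j|\le T$. Since $s$ is $\lambda$-Lipschitz on $\R$,
\begin{align*}
  |\mathcal N(x)-F(x)|
  &\le\lambda\sum_{j=1}^d\bigl|p(|x_j|)-x_j^2\bigr|
     +\bigl|s(|x|^2)-\sin(\lambda|x|^2)\bigr|\\
  &\le\frac{\lambda dh^2}{4}+\frac{\lambda^2h^2}{8}\le\frac\epsilon2.
\end{align*}
For all other $x$ the error is at most $2$, because $|s|\le1$. Markov's inequality and~\eqref{eq:gauss} with $z=1/4$ give $\Pr(|X|^2>T)\le2^{d/2}e^{-T/4}\le\epsilon^2/16$. Therefore $\norm{F-\mathcal N}^2\le\epsilon^2/4+4\cdot\epsilon^2/16\le\epsilon^2$.
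\end{proof}

\begin{thebibliography}{99}

\bibitem{BGO}
C.~Bortolotto, F.~Ganacim, and R.~I. Oliveira,
\emph{Depth separation for neural networks under Gaussian measure},
arXiv:2610.28800, 2026.

\bibitem{Cybenko}
G.~Cybenko,
\emph{Approximation by superpositions of a sigmoidal function},
Math. Control Signals Systems \textbf{2} (1989), 303--314.

\bibitem{Daniely}
A.~Daniely,
\emph{Depth separation for neural networks},
Conference on Learning Theory, PMLR \textbf{65} (2017), 690--696.

\bibitem{DKS}
P.~Diaconis, K.~Khare, and L.~Saloff-Coste,
\emph{Gibbs sampling, exponential families and orthogonal polynomials},
Statist. Sci. \textbf{23} (2008), 151--178.

\bibitem{Eagleson}
G.~K. Eagleson,
\emph{Polynomial expansions of bivariate distributions},
Ann. Math. Statist. \textbf{35} (1964), 1208--1215.

\bibitem{ES}
R.~Eldan and O.~Shamir,
\emph{The power of depth for feedforward neural networks},
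Conference on Learning Theory, PMLR \textbf{49} (2016), 907--940.

\bibitem{Johnson}
O.~Johnson,
\emph{Maximal correlation and the rate of Fisher information convergence in the Central Limit Theorem},
arXiv:1905.11913, 2019.

\bibitem{Leshno}
M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken,
\emph{Multilayer feedforward networks with a nonpolynomial activation function can approximate any function},
Neural Networks \textbf{6} (1993), 861--867.

\bibitem{Note}
SOTA Project,
\emph{Sums of ridge functions and radial functions under the Gaussian measure},
Continuable Intelligence, research note, 2026 (as cited in~\cite{ZR}).

\bibitem{VJOB}
L.~Venturi, S.~Jelassi, T.~Ozuch, and J.~Bruna,
\emph{Depth separation beyond radial functions},
J. Mach. Learn. Res. \textbf{23} (2022), no.~122, 1--56.

\bibitem{ZR}
Z.~Zhu and J.~Ren,
\emph{Depth separation and sharp approximation bounds under product distributions},
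arXiv:2612.41251.

\end{thebibliography}

\end{document}
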